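\documentclass[onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of the Capacity of One-Sided\\
Secure Distributed Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user wants $N$ servers to multiply a private, uniformly random matrix $A$ by a public nonzero matrix $B$, while any $\ell<N$ of them learn nothing about $A$. Chang and Tandon showed that the download capacity of this problem is $(N-\ell)/N$. We give a short, self-contained proof. The shares are a random solution of one linear equation $V\tA=A$, as in the coset coding of Ozarow and Wyner. Decodability is then associativity of the matrix product, and a single Vandermonde property gives both security and the rate. The converse is one line, adapted from Huang, Langberg, Kliewer and Bruck. The value $(N-\ell)/N$ is attained exactly when the field has at least $N$ elements and $N-\ell$ divides the number of rows of $A$. For all other dimensions it is reached in the limit of large fields.
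\end{abstract}

\section{Introduction}
A user who hands a matrix product to untrusted servers must mask the input, and pays for the masks by downloading more than the product itself. The capacity of the problem measures the least possible price. Chang and Tandon \cite{CT} determined it when one factor is public. With $N$ servers, of which any $\ell$ may collude, it equals $(N-\ell)/N$.

Their scheme is the ramp version \cite{BM} of Shamir's secret sharing \cite{Shamir}; secret sharing had been applied to matrix--vector products in \cite{BPE}. Data blocks and random keys become the coefficients of a polynomial. Decoding inverts an $N\times N$ Vandermonde matrix. Security is an entropy computation, which also needs the $\ell\times\ell$ matrices of key coefficients to be invertible. The converse sums over all $\binom{N}{\ell}$ coalitions and applies Han's inequality.

Jia and Jafar \cite{JJ} treated a batch version of the problem. They kept that converse and gave a new achievability proof covering all dimensions. For general linear schemes, the entropy computation has been replaced by rank conditions on the key coefficients \cite{MH,FT}. These treatments also start from an encoder, and verify decodability and security as two separate properties of it.

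\textit{Main Contributions:} We prove the capacity theorem of \cite{CT} for uniform $A$ and nonzero $B$, exactly when $|\F|\ge N$ and $N-\ell$ divides the number of rows of $A$, and as $|\F|\to\infty$ otherwise.
\begin{itemize}
\item For achievability we start from the decoder. We fix a matrix $V$ and let the shares be a random solution of $V\tA=A$. Decodability then holds by construction. One fact remains to be checked, namely that any $\ell$ shares extend to exactly one solution, and it gives both security and the rate. There is no encoding polynomial, interpolation, key matrix or mutual information computation. The rate is computed in entropy, for $B$ of any nonzero rank.
\item For the converse we use only the coalition with the $\ell$ largest answers. No averaging over coalitions and no Han's inequality are needed.
\end{itemize}
Both devices are borrowed. The encoder is coset coding for the wiretap channel of type II \cite{OW}, a well-known equivalent form of ramp secret sharing that was used for two-party computation in \cite{CCP}. The converse is the argument of \cite[Theorem 1]{HLKB} for secret sharing, with the servers sorted by entropy instead of alphabet size. Our contribution is the short proof that they give together. No result of these papers is assumed.

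Section \ref{sec:model} fixes the model, and Section \ref{sec:one} contains the proof. Section \ref{sec:full}, which is independent of it, comments on the lower bound of \cite{CT} for two private matrices. Section \ref{sec:end} concludes.

\section{System Model and Problem Formulation}\label{sec:model}
We use the model of \cite{CT}. Let $\F$ be a field with $q$ elements, let $A\in\F^{m\times n}$ and $B\in\F^{n\times p}$, and let $1\le\ell<N$. (For $\ell=0$ there is nothing to hide.) All random variables take finitely many values, and logarithms are to base $2$. For a set $\cL\subseteq\{1,\dots,N\}$ we write $X_\cL=(X_i)_{i\in\cL}$.

\noindent$(a)$ \textit{One-Sided Security:} The matrix $A$ is uniformly distributed, and $B\neq0$ is a constant known to everyone. Using private randomness, the user encodes $A$ into shares $\tA_1,\dots,\tA_N$. Server $i$ computes an answer $Z_i$ from $\tA_i$ and $B$. A scheme must satisfy
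\begin{align}
H(AB\mid Z_1,\dots,Z_N)&=0, \label{eq:dec}\\
I(A;\tA_\cL)&=0\qquad\text{whenever }|\cL|=\ell. \label{eq:sec}
\end{align}
Its rate is
\begin{equation}
R=\frac{H(AB)}{\sum_{i=1}^N H(Z_i)},
\end{equation}
and the capacity $C^{(\ell)}_{\text{one-sided}}$ is the supremum of the rates of all schemes. The uniformity of $A$ is implicit in \cite{CT} and explicit in \cite{JJ}. The case $B=0$ is excluded because $AB$ is then constant.

\noindent$(b)$ \textit{Full Security:} The matrices $A$ and $B$ are independent and uniform, and each is encoded separately. Server $i$ computes $Z_i$ from its shares $\tA_i$ and $\tB_i$. Condition \eqref{eq:sec} becomes $I(A,B;\tA_\cL,\tB_\cL)=0$, and the capacity is denoted by $C^{(\ell)}_{\text{fully}}$.

\section{One-Sided Secure Matrix Multiplication with $\ell$ Colluding Servers}\label{sec:one}

\begin{theorem}[Chang and Tandon \cite{CT}]\label{thm:main}
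Let $1\le\ell<N$, let $A$ be uniform, and let $B\ne0$. If $q\ge N$ and $N-\ell$ divides $m$, then
\begin{equation}
C^{(\ell)}_{\text{\rm one-sided}}=\frac{N-\ell}{N}.
\end{equation}
For arbitrary $m,n,p$, the capacity is at most $(N-\ell)/N$ over every finite field, and it tends to this value as $q\to\infty$, uniformly in $B$.
\end{theorem}

The construction in \cite{CT} makes the same divisibility assumption when it splits $A$ into $N-\ell$ equal blocks. A small case shows the whole idea of ours.

\begin{example}
Let $N=4$, $\ell=2$ and $q=5$, and let $A_1,A_2$ be the upper and lower halves of $A$. The user picks a uniformly random solution of
\begin{equation}
\tA_1+\tA_2+\tA_3+\tA_4=A_1,\qquad \tA_2+2\tA_3+3\tA_4=A_2 .
\end{equation}
The answers $Z_i=\tA_iB$ satisfy the same equations with right-hand sides $A_1B$ and $A_2B$, so the user can read off $AB$. Any two shares can be prescribed freely, and the equations then determine the other two. Hence any two shares are uniform, whatever $A$ is.
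\end{example}

\noindent\textit{Proof of Theorem \ref{thm:main}.} Put $k=N-\ell$.

\subsection{Achievable Scheme}\label{sec:scheme}
Let $m=kb$. Choose distinct $x_1,\dots,x_N\in\F$, let $I$ be the $b\times b$ identity matrix, and set
\begin{equation}
V=\begin{bmatrix}
I&I&\cdots&I\\
x_1I&x_2I&\cdots&x_NI\\
\vdots&\vdots&&\vdots\\
x_1^{k-1}I&x_2^{k-1}I&\cdots&x_N^{k-1}I
\end{bmatrix}.
\end{equation}
The user draws $\tA\in\F^{Nb\times n}$ uniformly from the solutions of
\begin{equation}\label{eq:key}
V\tA=A
\end{equation}
and sends the $i$th block of $b$ rows, $\tA_i$, to server $i$. The server returns $Z_i=\tA_iB$.

\emph{Decodability.} The stacked answers form $\tA B$, and $V(\tA B)=AB$.

\emph{Security.} Deleting any $\ell$ block columns of $V$ leaves a square block Vandermonde matrix, which is invertible. So for every value of $A$, each value of $\tA_\cL$ extends to exactly one solution of \eqref{eq:key}. Thus solutions exist, and $\tA_\cL$ is uniform whatever $A$ is. This proves \eqref{eq:sec}.

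\emph{Rate.} In particular, each $\tA_i$ is uniform, as is $A$. Let $h=H(uB)>0$, where $u\in\F^{1\times n}$ is uniform. The rows of a uniform matrix are independent, so $H(AB)=kbh$ and $H(Z_i)=bh$. Hence $R=k/N$.

\subsection{Converse}\label{sec:conv}
Take any scheme, number the servers so that $H(Z_1)\le\dots\le H(Z_N)$, and let $\cL=\{k+1,\dots,N\}$. Then
\begin{equation}\label{eq:conv}
H(AB)\overset{(a)}{=}H(AB\mid Z_\cL)
\overset{(b)}{\le}\sum_{i=1}^{k}H(Z_i)
\overset{(c)}{\le}\frac{k}{N}\sum_{i=1}^{N}H(Z_i).
\end{equation}
Here $(a)$ holds because $Z_\cL$ is computed from $\tA_\cL$, which is independent of $A$. Step $(b)$ holds because, given $Z_\cL$, the product $AB$ is a function of $Z_1,\dots,Z_k$ by \eqref{eq:dec}. Step $(c)$ holds because the mean of the $k$ smallest terms is at most the mean of all $N$. So $R\le k/N$, for all dimensions and all finite fields. This completes the proof when $k$ divides $m$.

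\subsection{Arbitrary Number of Rows}\label{sec:round}
Only a rounding step remains. The product $AB$ is uniform on $M=q^{m\rank B}\ge q$ values. For $q\ge N^k$, let $Q$ be the power of two with $M^{1/k}\le Q<2M^{1/k}$, so that $Q\ge N$. Label the values of $AB$ by distinct columns in $\F_Q^{k\times1}$. The user, who knows $B$, runs the scheme above over $\F_Q$, with the label of $AB$ as private input and the scalar $1$ as public factor. Decodability and security were proved for every value of the input, so they still hold. Each answer is one symbol of $\F_Q$, and therefore
\begin{equation}
R\ge\frac{\log M}{N\log Q}\ge\frac{k}{N}\cdot\frac{\log q}{k+\log q}.
\end{equation}
The right-hand side tends to $k/N$ as $q\to\infty$. \hfill$\square$

\begin{remark}
In Section \ref{sec:round} the user forms the product itself. The model permits this, since it charges only for download, and the step serves only to cover every fixed $m$. To leave the work to the servers, append zero rows to $A$ and use Section \ref{sec:scheme}. This gives rate $m/(N\lceil m/k\rceil)$, which tends to $k/N$ as $m\to\infty$.
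\end{remark}

\begin{remark}
One may count downloaded symbols instead of entropies, as in \cite{JJ}. The converse still applies. In Section \ref{sec:scheme}, let each server return only the columns of $\tA_iB$ indexed by a fixed column basis of $B$. These determine the other columns, and they contain $b\rank B=H(Z_i)/\log q$ symbols. The rate is again $k/N$.
\end{remark}

\section{Fully Secure Matrix Multiplication with $\ell$ Colluding Servers}\label{sec:full}
Let $s=\lceil\sqrt N\rceil$. The second result of \cite{CT} is the bound $C^{(\ell)}_{\text{fully}}\ge(s-\ell)^2/s^2$. The construction given there needs $s^2$ servers, which are available only when $N$ is a square. It also needs $\ell<s$, and its count of output symbols matches $H(AB)$ only for $n\ge\min(m,p)$ and large $q$.

For completeness we prove the bound for non-square $N$ as well, under the hypotheses below. We claim no novelty or simplification here. The scheme is the cross-subspace alignment scheme of \cite{KES,JJ} in Lagrange form; see also \cite{FIKW}.

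\begin{theorem}\label{thm:full}
Let $A$ and $B$ be independent and uniform, let $N\ge3$ and $1\le\ell<s=\lceil\sqrt N\rceil$, and suppose that $n\ge\min(m,p)$ and that $N-2\ell$ divides $m$. Then, for all sufficiently large $q$,
\begin{equation}
C^{(\ell)}_{\text{\rm fully}}\ge\frac{(s-\ell)^2}{s^2}.
\end{equation}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:full}}
Put $r=N-2\ell$. We have
\begin{equation}\label{eq:gap}
\frac{r}{N}-\frac{(s-\ell)^2}{s^2}
=\frac{\ell\,\bigl(N(2s-\ell)-2s^2\bigr)}{Ns^2}>0 .
\end{equation}
Indeed, $2s-\ell\ge s+1$. For $s=2$ we have $N(s+1)\ge9>8$. For $s\ge3$, the bound $N\ge(s-1)^2+1$ gives $N(s+1)-2s^2\ge s^2(s-3)+2$. So $r\ge1$, and it suffices to approach the rate $r/N$ as $q\to\infty$.

Split $A$ into $r$ equal row blocks $A_j$, and fix distinct $a_1,\dots,a_r,x_1,\dots,x_N\in\F$. For each $j$, independently draw uniformly random matrix polynomials $F_j,G_j$ of degree at most $\ell$, subject to $F_j(a_j)=A_j$ and $G_j(a_j)=B$. Server $i$ receives all the values $F_j(x_i)$ and $G_j(x_i)$. Any values at $\ell$ of the points $x_i$ extend to exactly one admissible polynomial. Hence the view of $\ell$ servers is uniform, whatever $A$ and $B$ are.

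Let $\lambda_1,\dots,\lambda_r$ be the Lagrange basis polynomials for $a_1,\dots,a_r$. Server $i$ returns $Z(x_i)$, where
\begin{equation}
Z(x)=\sum_{j=1}^{r}\lambda_j(x)F_j(x)G_j(x).
\end{equation}
The degree of $Z$ is at most $r-1+2\ell=N-1$. So the answers determine $Z$, and with it $Z(a_j)=A_jB$ for every $j$. They contain $Nmp/r$ symbols in all.

If $n\ge p$, then $B$ has rank $p$ except with probability at most $\sum_{t<p}q^{t-n}<1/(q-1)$, and given such a $B$ the product $AB$ is uniform. If $n\ge m$, the same holds with the roles of $A$ and $B$ exchanged. Thus $H(AB)\ge\frac{q-2}{q-1}\,mp\log q$, and $R\ge\frac{q-2}{q-1}\cdot\frac rN$. By \eqref{eq:gap}, this exceeds $(s-\ell)^2/s^2$ for large $q$. \hfill$\square$

\section{Conclusions}\label{sec:end}
The one-sided capacity theorem follows from the equation \eqref{eq:key} and the inequality \eqref{eq:conv}. Fixing the decoder first leaves a single property of Vandermonde matrices to be checked, and sorting the answers leaves a single coalition to be examined.

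\end{document}
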